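# How Many Active Requests Suffice for Every Age Penalty under Two-Way Delay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete-time status update system of Moltafet, Leinonen, Codreanu, and Yates. A controller with global state knowledge requests samples through one first-come first-served queue and receives them through another, with independent i.i.d. service times. We ask how many active requests are needed to stay within a constant factor of unlimited pipelining for every nonnegative nondecreasing penalty of the age of information (AoI), including the probability that the AoI exceeds a deadline.

If a request service time is stochastically at most the sum of $K-1$ update service times, then every policy can be converted into one with at most $K$ active requests that at most doubles all penalties simultaneously. Over this class of distributions the factor $2$ is tight for every $K\ge2$, and $K-1$ requests guarantee no constant factor.

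For geometric service times with request rate $\gamma$ and update rate $\mu<1$, two requests therefore suffice when $\gamma\ge\mu$. Stop-and-wait loses an unbounded factor when $\gamma=\mu$. For fixed $\mu$ and $K\ge2$, as $\gamma\uparrow\mu$, the worst-case factor lost by $K$ requests is asymptotic to $\ln_{K-1}R/((1-\mu)\ln_KR)$, where $R=\mu/(\mu-\gamma)$ and $\ln_j$ is the $j$-fold logarithm. In this regime, $\ln^*R+O(1)$ requests are necessary and sufficient for a bounded factor.

## I. Introduction

A remote monitor can act only on the samples that have reached it. The age of information (AoI) records how old the newest of these samples is [2]. Its average is the usual design objective. Many applications, however, tolerate moderate ages and fail at large ones. Their cost is a nonlinear function of the AoI, such as the indicator that it exceeds a deadline.

Moltafet, Leinonen, Codreanu, and Yates [1] studied a monitor that must ask for each sample over a delayed reverse link. A request is *active* from its creation until the resulting update is delivered. They computed policies minimizing the average AoI with one and with two active requests, and found that the second request can help. They left nonlinear penalties and general service times for future work.

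Their comparison suggests a different question: *how many active requests must a protocol support if it is to be nearly optimal whatever the application's penalty may be?* Reasoning from averages does not answer this. A limit on active requests binds when an update is unusually slow, and such rare events can dominate a steep penalty.

### A. Contributions

Let $\rho_K$ be the worst case, over penalties, of the ratio between the optimal costs with $K$ active requests and with arbitrarily many. Let $X$ and $Y$ denote request and update service times. As in the control problem of [1], the controller has global knowledge throughout.

First, we prove a bound for general service times. If
$$\Pr(X>x)\le c\Pr(Y_1+\dots+Y_{K-1}>x)\quad\text{for all }x,$$
then $\rho_K\le1+c$ (Theorem 1). The proof converts policies explicitly, without using the penalty or the distributions. For every $K\ge2$ and $c\ge1$, the constant $1+c$ is the best possible under this condition, and $\rho_{K-1}$ can be arbitrarily large (Theorem 2).

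Second, we treat the geometric service times of [1]. We have $\rho_2\le2$ for $\gamma\ge\mu$, and $\rho_1=\infty$ for $\gamma=\mu<1$ (Theorem 3). For fixed $\mu<1$, no fixed $K$ keeps $\rho_K$ bounded as $\gamma\uparrow\mu$. We find its exact asymptotics, in which each further request applies one more logarithm (Theorem 4).

### B. Organization

Section II reviews earlier work and Section III gives the model. Sections IV and V treat general and geometric service times, respectively. Section VI concludes, and the longer proofs are in the Appendix.

## II. Related Work

With an instantaneous control channel, one update in flight is enough, although it can pay to wait before sampling [3], [4]. The works [4], [5] cover nonlinear penalties. Optimal waiting under two-way delay was derived in [6], [7], in both cases within the stop-and-wait class.

Several works go beyond stop-and-wait for the average AoI. Besides [1], Wang [8] obtained bounds and near-optimal schedulers for a sampler whose acknowledgments are queued. Yang, Moltafet, and Sadjadpour [9] replaced the request limit of [1] by one-packet buffers with replacement, and solved the resulting decision process numerically. Liyanaarachchi and Ulukus [10] studied timer-based early sampling when queued samples are corrupted. They showed that one early sample is enough if the acknowledgment delay is almost surely at most the forward delay. Their hypothesis resembles our case $K=2$, but their argument rests on further samples being corrupted. Here, queued samples remain useful.

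Deadline violation has been studied for periodic arrivals [11] and for renewal arrivals to a finite buffer [12]. Cao [12] showed that, for geometric inputs below saturation, the best buffer size grows linearly with the deadline. Arrivals in those models do not react to the state of the queue. We use the forward description of the AoI that appears in [12, Sec. V-A].

Two ideas from network practice are also relevant. Sizing a window by the bandwidth-delay product is classical [13], and our condition is a distributional form of that rule. The timeouts of Section V resemble the hedged requests of [14].

In contrast to these works, we compare a limited number of active requests with all causal policies, uniformly over penalties. We know of no earlier bound of this kind under two-way delay.

## III. System Model and AoI Definition

### A. System Model

*1) Requests and updates:* Time is slotted. Request $i$ needs $X_i$ slots at the controller server. On receiving it, the sampler immediately generates update $i$, which needs $Y_i$ slots at the sampler server. Both servers are first-come first-served and non-preemptive, and no packet is discarded. The sequences $(X_i)$ and $(Y_i)$ are independent, and each is i.i.d. on the positive integers. No moments are assumed.

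Let $A_i\ge S_{i-1}$ be the time at which request $i$ enters service. Update $i$ is generated, enters service, and is delivered at the respective times
$$S_i=A_i+X_i,\qquad B_i=\max\{S_i,D_{i-1}\},\qquad D_i=B_i+Y_i,\tag{1}$$
where $S_0=B_0=0$ and $D_j=0$ for $j\le0$. We write $Z_i=A_i-S_{i-1}$.

*2) Policies:* At time $t$, the controller knows all sampling and delivery times up to and including $t$. It may also use an independent random seed. It gains nothing by queueing a request at the controller server, so a policy is a causal rule for choosing the finite times $A_i$.

*3) System capacity:* The set of all policies is $\Pi_\infty$. The set $\Pi_K$ consists of those with at most $K$ active requests, that is, with $A_i\ge D_{i-K}$ for all $i$. The 1-Packet and 2-Packet systems of [1] are the cases $K=1$ and $K=2$.

### B. AoI and Age Penalties

The AoI is $\delta^t=t-\max\{S_i:i\ge0,\ D_i\le t\}$. A *penalty* is a nondecreasing function $f:\{0,1,\dots\}\to[0,\infty)$. Define
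$$\Delta_f(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi[f(\delta^t)],\qquad \Delta_f^K=\inf_{\pi\in\Pi_K}\Delta_f(\pi).$$
For the deadline penalty $f(\delta)=1_{\{\delta>d\}}$ we write $p_K(d)$ for $\Delta_f^K$. Let $\rho_K$ be the least constant such that $\Delta_f^K\le\rho_K\Delta_f^\infty$ for all penalties, with $\rho_K=\infty$ if there is none. It is nonincreasing in $K$.

### C. Late Slots

*Cycle $i$* consists of the slots $S_{i-1}<t\le S_i$. Let $n(t)$ be the cycle containing $t\ge1$, and put $V(t)=B_{n(t)}-t\ge0$.

Given a deadline $d\ge0$, call $t$ *late* if $D_{n(t)}>t+d$. This is equivalent to $\delta^{t+d}>d$. Since $\delta^t\le t$ and $Y_i$ is independent of $(S_{i-1},S_i,B_i)$,
$$\sum_{t=1}^T\Pr(\delta^t>d)=\sum_{t=1}^{T-d}\Pr(t\text{ is late})=\sum_y\Pr(Y=y)\sum_{t=1}^{T-d}\Pr(V(t)>d-y).\tag{2}$$
The number of late slots in cycle $i$ is
$$\min\{Z_i+X_i,\ (D_i-S_{i-1}-d-1)^+\}.\tag{3}$$

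For a horizon $T$ we write $\nu=n(T)$ and $N=\mathbb E[\nu]\le T$. Note that $\{i\le\nu\}=\{S_{i-1}<T\}$.

## IV. Control under General Service Times

### A. Replaying a Policy

Given $\pi\in\Pi_\infty$, we construct a policy $\pi'$ that imitates $\pi$, but holds request $i$ for at least a *guard time* $G_i\ge0$ after the preceding sample. It runs a virtual copy of $\pi$. It pauses that copy whenever the virtual sampler server is about to serve an update that the real sampler has not yet generated.

Both systems use the same seed and service times, and primes mark the real system. Starting from $s_0=\tau_0=0$, set
$$\begin{aligned}a_i&=\max\{A_i,\ s_{i-1}+G_i\},& A_i'&=a_i+\tau_{i-1},\\ s_i&=\min\{a_i+X_i,\ B_i\},&\tau_i&=\tau_{i-1}+(a_i+X_i-B_i)^+.\end{aligned}\tag{4}$$
Thus $\tau_i$ is the accumulated pause, while $a_i$ and $s_i$ are the real request and sampling times read on the virtual clock.

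**Lemma 1.** *The construction has the following properties.*

*(a) $S_i'=s_i+\tau_i$, $B_i'=B_i+\tau_i$, $S_i\le s_i\le B_i$, and $s_{i-1}\le s_i$.*

*(b) The slots of real cycle $i$ are $u+\tau_{i-1}$ for $s_{i-1}<u\le a_i+X_i$, and*
$$V'(u+\tau_{i-1})=\max\{B_i,a_i+X_i\}-u=\max\{B_i,s_{i-1}+G_i+X_i\}-u.\tag{5}$$
*For these $u$ we also have $V(u)\ge B_i-u$.*

*(c) At any time $t\ge S'_{i-1}$, the real controller knows $\tau_{i-1}$. It also knows which of $A_i,D_1,\dots,D_{i-1}$ are at most $t-\tau_{i-1}$, and their values. Hence $\pi'$ is causal whenever each $S'_{i-1}+G_i$ is a stopping time for the real controller.*

*Proof.* (a) The inequalities and $S_i'=s_i+\tau_i$ follow directly from (4). By induction, and because $a_i+X_i\ge S_i$,
$$B_i'=\tau_{i-1}+\max\{a_i+X_i,D_{i-1}\}=\tau_{i-1}+\max\{a_i+X_i,B_i\}=B_i+\tau_i.$$

(b) The last display and $A_i+X_i\le B_i$ give (5). Since $u>s_{i-1}\ge S_{i-1}$, we have $n(u)\ge i$, so $V(u)\ge B_i-u$.

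(c) Suppose $\tau_{i-1}$ is known. By time $t$, the controller has seen $X_1,\dots,X_{i-1}$. For each $j<i$, it has observed the service of update $j$ through elapsed time $t-B_j'\ge(t-\tau_{i-1})-B_j$. It can therefore simulate the first $i-1$ virtual updates, and the decision to send request $i$, through virtual time $t-\tau_{i-1}$.

At $t=S_i'$, it thus knows $S_i$ and $\min\{D_{i-1},a_i+X_i\}$. Their maximum is $s_i$, so it knows $\tau_i=S_i'-s_i$. This completes the induction. Causality follows from $A_i'=\max\{A_i+\tau_{i-1},S'_{i-1}+G_i\}$. ∎

### B. A Bound for All Penalties

**Theorem 1.** *Let $K\ge2$ and $c\ge1$, and suppose that*
$$\Pr(X>x)\le c\,\Pr(Y_1+\dots+Y_{K-1}>x)\quad\text{for all }x.\tag{6}$$
*For every $\pi\in\Pi_\infty$ there is a $\pi'\in\Pi_K$ such that, for every penalty $f$ and every horizon $T$,*
$$\sum_{t=1}^T\mathbb E_{\pi'}[f(\delta^t)]\le(1+c)\sum_{t=1}^T\mathbb E_\pi[f(\delta^t)].$$
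*In particular, $\rho_K\le1+c$.*

*Proof.* Take $G_i=(D_{i-K}-s_{i-1})^+$, so that $a_i=\max\{A_i,s_{i-1},D_{i-K}\}$. By Lemma 1, $\pi'$ is causal and $A_i'\ge D_{i-K}+\tau_{i-1}\ge D'_{i-K}$. Thus $\pi'\in\Pi_K$. Also $a_i\le B_i$, and hence $a_i\le s_i$.

A penalty is a nonnegative combination of a constant and deadline penalties. By (2), it suffices to prove
$$\sum_{t=1}^T\Pr(V'(t)>h)\le(1+c)\sum_{t=1}^T\Pr(V(t)>h)\tag{7}$$
for all $T$ and all integers $h$. This is trivial for $h<0$, so fix $h\ge0$.

*Step 1: Charging real slots to virtual slots.* Label real slots by the pairs $(i,u)$ of Lemma 1(b), and call a pair *bad* if (5) exceeds $h$. Let
$$\mathcal X=\{t:A_j<t<S_j-h\text{ for some }j\}.$$
Every $t\in\mathcal X$ satisfies $V(t)>h$.

Charge a bad pair with $a_i<u<a_i+X_i-h$ to the slot $u-(a_i-A_i)$. This slot lies in $\mathcal X$ and in virtual cycle $i$, so these charges go to distinct slots.

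Charge every other bad pair to the slot $u$. Such a pair has $u\le a_i$ or $u<B_i-h$, and in either case $u\in(s_{i-1},s_i]$. These intervals are disjoint, so these charges also go to distinct slots. Denote the set of those slots by $\mathcal C$.

No real slot is charged to a later slot. Therefore (7) follows once we show, for each $t\ge1$,
$$\Pr(t\in\mathcal X)+\Pr(t\in\mathcal C)\le(1+c)\Pr(V(t)>h).\tag{8}$$

*Step 2: Slots at which the limit does not bind.* For $i>K$ and $b\ge t$, define
$$\mathcal E_{i,b}=\{s_{i-1}<t,\ D_{i-K}=b,\ A_i<b\}.$$
On this event $a_i=b$ and $t\in(s_{i-1},s_i]$, so these events are disjoint.

Suppose that $t\in\mathcal C$ through the pair $(i,t)$, but $V(t)\le h$. Then $B_i-t\le h<a_i+X_i-t$, which forces $a_i>A_i$. The charging rule gives $a_i\ge t>s_{i-1}$. Hence $a_i=D_{i-K}$, and $\mathcal E_{i,a_i}$ occurs. Outside the events $\mathcal E_{i,b}$, we therefore have
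$$1_{\{t\in\mathcal X\}}+1_{\{t\in\mathcal C\}}\le2\cdot1_{\{V(t)>h\}}.$$

*Step 3: Slots at which it binds.* Fix $\mathcal E=\mathcal E_{i,b}$ of positive probability. Put $\Sigma=Y_{i-K+1}+\dots+Y_{i-1}$ and $x=h+t-b$. On $\mathcal E$, the updates $i-K+1,\dots,i-1$ are generated before time $b$, so $D_{i-1}=b+\Sigma$. Thus, on $\mathcal E$,
$$t\in\mathcal C\ \Rightarrow\ \max\{\Sigma,X_i\}>x,\qquad\quad \Sigma>x\ \Rightarrow\ V(t)>h.$$

When $D_{i-K}=b$, every update $j>i-K$ has $B_j\ge b$. Its service time then affects neither the virtual history through time $b$ nor, by (4), the value of $\min\{s_{i-1},b\}$. Consequently:

- $\mathcal E$ is determined by the seed, $X_1,\dots,X_{i-1}$, and $Y_1,\dots,Y_{i-K}$.
- $\mathcal E\cap\{t\in\mathcal X\}$ is determined by the seed, all the $X_j$, and $Y_1,\dots,Y_{i-K}$.

Given $\mathcal E$, the variables $\Sigma$ and $X_i$ thus keep their distributions, and $\Sigma$ is independent of $\{t\in\mathcal X\}$. Let $p=\Pr(\Sigma>x)$ and $q=\Pr(t\in\mathcal X\mid\mathcal E)$. Then
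$$\Pr(V(t)>h\mid\mathcal E)\ge q+(1-q)p.$$
By (6),
$$\Pr(t\in\mathcal C\mid\mathcal E)\le\min\{1,(1+c)p\}\le q+(1-q)(1+c)p.$$
Adding $q$ and using $2\le1+c$ proves (8) conditionally on $\mathcal E$. Together with Step 2, this proves (8). ∎

**Remark 1.** The factor $2$ holds with two requests whenever $X$ is stochastically at most $Y$. If $X\le x_{\max}$ and $Y\ge y_{\min}$, it holds with $K=1+\lceil x_{\max}/y_{\min}\rceil$.

### C. Tightness

Neither the factor nor the number of requests in Theorem 1 can be reduced.

**Theorem 2.** *For every $K\ge2$ and $c\ge1$, there is a family of service time distributions with bounded support, satisfying (6), along which $\rho_K\to1+c$ and $\rho_{K-1}\to\infty$. A single deadline penalty exhibits both limits.*

*Proof.* See Appendix B. ∎

## V. Analysis under Geometric Service Times

Now let $X\sim\mathrm{Geo}(\gamma)$ and $Y\sim\mathrm{Geo}(\mu)$ with $0<\mu<1$. Write $\bar\gamma=1-\gamma$, $\bar\mu=1-\mu$, and $\kappa=-\ln\bar\mu$. For $\gamma\le\mu$, put $r=1/\bar\gamma\le e^\kappa$ and
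$$\psi(\theta)=\mathbb E[r^{\min\{\theta,Y\}}]-1=(r-1)\sum_{j=0}^{\theta-1}(r\bar\mu)^j\le(r-1)\theta.\tag{9}$$
For $\gamma<\mu$ we have $\mathbb E[r^Y]=R$, where $R=\mu/(\mu-\gamma)$.

### A. Timeout Guards

Let $Q_i$ be the number of updates in the sampler's buffer and server at time $S_{i-1}$. Thus $Q_1=0$ and $Q_i\ge1$ for $i\ge2$. For $i\ge2$, let $H_i$ be the time from $S_{i-1}$ to the next delivery. Given the history at $S_{i-1}$, it is $\mathrm{Geo}(\mu)$.

Choose an integer $\beta\ge0$ and integer timeouts $\theta_1,\dots,\theta_{K-1}\ge1$. Define $G_1=\beta$ and
$$G_i=\begin{cases}\max\{\beta,\min\{\theta_{Q_i},H_i\}\},&1\le Q_i<K,\\ \max\{\beta,H_i\},&Q_i=K.\end{cases}\tag{10}$$
Under this guard, the controller waits for a delivery, but stops waiting after a timeout if it still has a request available. The minimum wait $\beta$ plays the role of the threshold in the Wait-1 policy of [1].

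**Lemma 2.** *A policy with $Z_i\ge G_i$ for all $i$ lies in $\Pi_K$. For every horizon, the numbers $w_n=\mathbb E[\#\{i\le\nu:Q_i=n\}]$ satisfy*
$$w_{n+1}\le\mu^{-2}\bar\mu^{\theta_n}w_n,\qquad1\le n<K.$$

*Proof.* The sequence $Q_i$ increases by at most one per cycle, and only in a cycle without deliveries. When $Q_i=K$, request $i$ waits for a delivery. This proves the first claim.

A step from $n<K$ to $n+1$ requires $H_i>\theta_n$, which has probability $\bar\mu^{\theta_n}$. A cycle with $Q_i=n+1$ lasts at least two slots. With probability $\mu^2$, its first two slots both bring deliveries, and then $Q_{i+1}\le n$. Among the first $\nu$ steps, those down from $n+1$ are no more numerous than those from $n$ to $n+1$. Taking expectations proves the second claim. ∎

### B. Reverse Link at Least as Fast as the Forward Link

**Theorem 3.** *If $\gamma\ge\mu$, then $\rho_2\le2$. If $\gamma=\mu<1$, then $\rho_1=\infty$, and more precisely*
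$$p_1(d)/p_2(d)=\Omega\big(d/(\ln d)^2\big)\quad\text{as }d\to\infty.$$

*Proof.* The first claim is Theorem 1 with $K=2$ and $c=1$. For the second, see Appendix C. ∎

On a symmetric link, the second request can thus be worth an arbitrarily large factor. All further requests together are worth at most a factor of $2$.

### C. Slower Reverse Link

For $\gamma<\mu$, condition (6) fails for all $K$ and $c$. The next two lemmas bound $\rho_K$ in this case.

**Lemma 3.** *Let $\gamma<\mu$ and $K\ge2$. Put $\theta_K=R$ and $\theta_{n-1}=\lceil\kappa^{-1}\ln(\theta_n/\mu^2)\rceil$ for $2\le n\le K$. For every integer $\beta\ge0$,*
$$\rho_K\le1+\frac{C^+}{1+\gamma\beta},\qquad C^+=r^\beta+(r-1)\theta_1+1+r.$$

*Proof.* See Appendix D. ∎

**Lemma 4.** *Let $\gamma<\mu$ and $K\ge2$, and let $P_B=\Pr(X<Y)=\gamma\bar\mu/(\mu+\gamma\bar\mu)$. For any positive integers $\theta_1,\dots,\theta_K$, put*
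$$C^-=\min\Big\{\psi(\theta_1),\ \min_{2\le n\le K}P_B\,r^{-\theta_{n-1}}\psi(\theta_n)\Big\}-2.$$
*If $C^-\ge1$, then $\rho_K\ge\Gamma(C^-)$, where $\Gamma(x)=x/(1+\gamma\ln x/\ln r)$.*

*Proof.* See Appendix E. ∎

Let $\ln_j$ be the $j$-fold iterate of $\ln$, and let $\ln^*R=\min\{j:\ln_jR\le1\}$.

**Theorem 4.** *Fix $\mu\in(0,1)$, and let $0<\gamma<\mu$ and $R=\mu/(\mu-\gamma)$.*

*(a) For each fixed $K\ge2$, as $\gamma\uparrow\mu$,*
$$\rho_K\sim\frac{\ln_{K-1}R}{(1-\mu)\ln_KR}.$$

*(b) There is a constant $\Lambda_0(\mu)$ such that $\rho_K\le\Lambda_0(\mu)$ whenever $K\ge\max\{2,\ln^*R\}$. Conversely, for every $\Lambda$ there is an $m(\mu,\Lambda)$ such that $\rho_K>\Lambda$ whenever $K\le\ln^*R-m(\mu,\Lambda)$.*

*Proof.* (a) In Lemma 3 we have $\theta_1\sim\kappa^{-1}\ln_{K-1}R$. Choose
$$\beta=\big\lfloor\kappa^{-1}\ln\big(\theta_1/\ln(1+\theta_1)\big)\big\rfloor.$$
Then $r^\beta=o(\theta_1)$ and $\beta\sim\kappa^{-1}\ln\theta_1$. Since $r-1\to\mu/\bar\mu$, the upper bound is asymptotic to
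$$\frac{\kappa\theta_1}{\bar\mu\ln\theta_1},\tag{11}$$
which is asymptotic to the claimed expression.

For the lower bound, fix $\alpha\in(0,1)$. In Lemma 4, take $\theta_K=\lfloor R^\alpha\rfloor$ and $\theta_{n-1}=\lfloor\alpha\kappa^{-1}\ln\theta_n\rfloor$. Then $\theta_n\ge e^{\kappa\theta_{n-1}}$, so $\theta_1\le\dots\le\theta_K\le R^\alpha$ once $\theta_1$ is large. Because $r\bar\mu=1-\mu r/R$, (9) gives $\psi(\theta_n)\sim(\mu/\bar\mu)\theta_n$ uniformly in $n$.

Since $r^{\theta_{n-1}}\le\theta_n^\alpha$, each term of $C^-$ with $n\ge2$ is at least a constant times $\theta_2^{1-\alpha}\ge e^{(1-\alpha)\kappa\theta_1}$. Hence $C^-=\psi(\theta_1)-2$ once $\theta_1$ exceeds a constant depending only on $\mu$ and $\alpha$. It follows that $\Gamma(C^-)$ is asymptotic to (11) as $\theta_1\to\infty$, uniformly in $K$. For fixed $K$, we have $\theta_1\ge(\alpha^2-o(1))\kappa^{-1}\ln_{K-1}R$. Letting $\alpha\uparrow1$ proves (a).

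(b) Take $\alpha=1/2$. Both recursions have the form $\theta_{n-1}=\sigma\ln\theta_n+O(1)$ and start from $\theta_{K-1}=\sigma'\ln R+O(1)$, with constants $\sigma,\sigma'>0$. If $\theta_n$ is within a factor $\lambda$ of $x$, then $\theta_{n-1}=\sigma\ln x+O(1+\ln\lambda)$. By induction, there are $\lambda,x_0>1$, depending only on $\mu$, such that
$$\lambda^{-1}\ln_{K-1}R\le\theta_1\le\lambda\ln_{K-1}R\qquad\text{whenever }K\ge2\text{ and }\ln_{K-1}R\ge x_0.$$

If $\ln R<x_0$, Lemma 3 with $\beta=0$ bounds $\rho_2$ by a constant. Otherwise, take the largest $K$ with $\ln_{K-1}R\ge x_0$. Then $K\le\ln^*R$ and $\theta_1\le\lambda e^{x_0}$, so Lemma 3 again gives a constant. Monotonicity of $\rho_K$ proves the first claim.

If $2\le K\le\ln^*R-m$, then $\ln_{K-1}R$ tends to infinity with $m$, uniformly in $K$ and $R$. So do $\theta_1$ and $\Gamma(C^-)$. The case $K=1$ follows from $\rho_1\ge\rho_2$ after increasing $m$ by one. ∎

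**Remark 2.** The iterated logarithm has a simple explanation. For a distant deadline, holding a request for $z$ slots multiplies the cost of a cycle by about $r^z$. Waiting for a delivery therefore costs a factor $R$. By (9), a timeout of length $\theta$ costs only $O(\theta)$, while making the next queue level exponentially rare in $\theta$. Each additional request thus replaces a cost by its logarithm.

## VI. Conclusions

We studied how many active requests a controller with global knowledge needs in order to be near-optimal for all age penalties. If a request service time is stochastically at most $K-1$ update service times, then $K$ requests lose at most a factor of $2$. Both the number and the factor are tight over this class. For geometric service times with fixed $\mu<1$, two requests suffice when $\gamma\ge\mu$, while the number needed grows as $\ln^*(\mu/(\mu-\gamma))$ when $\gamma\uparrow\mu$.

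Our conversion observes sampling times as they occur. Whether a similar conversion exists among controllers that see only deliveries remains open, as does the exact value of $\rho_2$ for geometric service times with $\gamma\ge\mu$.

## VII. Appendix

### A. Preliminaries for the Lower Bounds

Decisions taken at time $T$ or later do not affect $\delta^1,\dots,\delta^T$. For a given horizon, we may thus assume that from time $T$ onward the policy sends each request as early as its limit permits.

With bounded or geometric service times, $\mathbb E[S_{\nu+K}]-T$ is then bounded uniformly in $T$. By (2), the expected number of late slots in cycles $1,\dots,\nu+K$ exceeds $\sum_{t\le T}\Pr(\delta^t>d)$ by at most a constant independent of $T$. It therefore suffices to bound that number from below. We also use
$$T\le\mathbb E[S_\nu]=\mathbb E\sum_{i\le\nu}Z_i+N\,\mathbb E[X].\tag{12}$$

Since $D_i\ge S_i+Y_i$, the expected number of late slots in cycle $i$, given the history at $A_i$, is at least $\varphi_d(Z_i)$, where
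$$\varphi_d(z)=\sum_{u\ge0}\Pr(z+X>u)\Pr(Y>d-u).$$
This function is nondecreasing and convex, because
$$\varphi_d(z+1)-\varphi_d(z)=\Pr(X+Y>d-z).\tag{13}$$
For geometric $X$, we also have $\gamma\varphi_d(0)=\Pr(X+Y>d+1)$.

### B. Proof of Theorem 2

Let $M=2K$, $d=KM$, and $\eta=\varepsilon\ln(1/\varepsilon)$. Take
$$Y=\begin{cases}M&\text{w.p. }\varepsilon,\\M-1&\text{w.p. }\eta,\\1&\text{otherwise,}\end{cases}\qquad X=\begin{cases}(K-1)M&\text{w.p. }c\,\varepsilon^{K-1},\\1&\text{otherwise.}\end{cases}$$
Condition (6) holds. Asymptotic notation below refers to $\varepsilon\to0$ and is uniform in the policy and in $T$.

*1) Unlimited requests:* Use $Z_i=1$ for all $i$, so that samples are at least two slots apart. By (1) and (3), the number of late slots in cycle $i$ is at most
$$\max_{1\le j\le i}\,(S_j+Y_j+\dots+Y_i-S_{i-1}-KM-1)^+.$$
The term $j=i$ vanishes. For $j<i$, let $m=i-j+1$, and suppose that exactly $b$ of these $m$ service times exceed $1$. The expression in parentheses is at most
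$$bM+(m-b)-2(m-2)-KM-1=1+(b-K-1)(M-2)-(m-b).$$

For $b\le K+1$, the term is positive only if $m=K+1$ and all $m$ service times equal $M$. It is then at most $1$. For $b\ge K+2$, the term is at most $bM$ and vanishes unless $m\le bM$. The latter cases contribute at most
$$\sum_{b\ge K+2}bM\,2^{bM+1}(2\eta)^b=O(\eta^{K+2})=o(\varepsilon^{K+1})$$
in expectation. The first $T$ slots lie in the first $\lceil T/2\rceil$ cycles, so
$$p_\infty(d)\le(1+o(1))\,\varepsilon^{K+1}/2.\tag{14}$$

*2) Overdue slots:* Consider a policy in $\Pi_K$ or $\Pi_{K-1}$. Call $t$ *overdue* if $S_{i-1}<t<A_i$ for some $i$. Let $U$ and $L$ be the expected numbers of overdue and late slots in cycles $1,\dots,\nu+K$.

Cycle $i$ has $(Z_i-1)^+$ overdue slots. By (3), it has at least as many late slots if $X_i=(K-1)M$ and $Y_i=M$. Together with (12), this gives
$$L\ge c\,\varepsilon^KU,\qquad T\le U+(2+O(\varepsilon))N.\tag{15}$$

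Let $F_j=\{S_{j+K-1}\le B_j+M-2\}$. Suppose that $Y_j=M-1$, that $X_{j+1}=\dots=X_{j+K-1}=1$, and that $F_j$ fails. Take the least $m\in\{1,\dots,K-1\}$ with $S_{j+m}>B_j+2m$. Then
$$S_{j+m-1}<B_j+2m-1<A_{j+m},$$
so cycle $j+m$ has an overdue slot in $[B_j,D_j)$. These intervals are disjoint, and hence
$$\sum_j\Pr(j\le\nu,\ Y_j=M-1,\ F_j^{\,\mathrm c})\le U+O(\varepsilon\eta)N.\tag{16}$$

*3) $K-1$ requests:* Here $A_{j+K-1}\ge D_j$, so $F_j$ fails whenever $Y_j=M-1$. The left side of (16) thus equals $\eta N$. By (15), $U\ge(1-o(1))\eta T/2$, and therefore
$$p_{K-1}(d)\ge(c-o(1))\,\varepsilon^K\eta/2.$$
Comparison with (14) gives $\rho_{K-1}\ge(c-o(1))\ln(1/\varepsilon)\to\infty$.

*4) $K$ requests:* We claim that $L\ge(1+c-o(1))\varepsilon^{K+1}T/2$. If $U>\varepsilon T$, this follows from (15) and $c\ge1$. Otherwise $N\ge(1-o(1))T/2$, and the sum in (16) is $O(\varepsilon T)$.

The history through time $B_j+M-2$ is the same for $Y_j=M-1$ as for $Y_j=M$. Replacing $M-1$ by $M$ in that sum thus multiplies it by $\varepsilon/\eta=o(1)$. Consequently,
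$$\sum_j\Pr(j\le\nu,\ Y_j=M,\ F_j)\ge(1-o(1))\,\varepsilon T/2.$$
The $j$th event here is independent of $X_{j+K},Y_{j+1},\dots,Y_{j+K}$. On it, $A_{j+K}\ge D_j\ge S_{j+K-1}+2$.

Suppose in addition that $Y_{j+K}=M$, and that either $X_{j+K}=(K-1)M$ or $Y_{j+1}=\dots=Y_{j+K-1}=M$. This has probability $(1+c-o(1))\varepsilon^K$. It implies
$$D_{j+K}\ge D_j+KM\ge S_{j+K-1}+d+2,$$
so cycle $j+K$ has a late slot by (3). Summing over $j$ proves the claim. Together with (14) and Theorem 1, it gives $\rho_K\to1+c$. ∎

### C. Proof of Theorem 3

Let $\gamma=\mu<1$. Constants here depend only on $\mu$. For a sum $\Sigma_k$ of $k$ independent $\mathrm{Geo}(\mu)$ variables, with $k$ fixed, both $\Pr(\Sigma_k>d)$ and $\mathbb E[(\Sigma_k-d)^+]$ are $\Theta(d^{k-1}\bar\mu^d)$.

*One request.* Let $L$ be the expected number of late slots in cycles $1,\dots,\nu$. For $i\ge2$ we have $Z_i\ge Y_{i-1}$, and $Y_{i-1}$ is independent of $\{i\le\nu\}$. By (13), $\mathbb E[\varphi_d(Y)]\ge\Pr(\Sigma_3>d+1)$. Hence
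$$L\ge\Omega(d^2\bar\mu^d)(N-1).$$
For large $d$, the increments (13) are at least $d^2\bar\mu^d$ when $z\ge z_0=\lceil2\kappa^{-1}\ln d\rceil$. Hence also
$$L\ge d^2\bar\mu^d\,\mathbb E\sum_{i\le\nu}(Z_i-z_0)^+.$$
By (12), $T\le\mathbb E\sum_{i\le\nu}(Z_i-z_0)^++(z_0+1/\mu)N$. The three inequalities give $p_1(d)=\Omega(d^2\bar\mu^d/\ln d)$.

*Two requests.* Use $Z_i=G_i$ from (10), with $K=2$, $\beta=0$, and $\theta_1=\lceil\kappa^{-1}\ln d\rceil$. By (3), the number of late slots in cycle $i$ is at most
$$(Z_i+X_i+Y_i-d)^++(D_{i-1}-S_{i-1}+Y_i-d)^+.$$
Given $Q_i=1$, its mean is $O(d\bar\mu^d)(1+\psi(\theta_1))=O(d\bar\mu^d\ln d)$. Given $Q_i=2$, its mean is $O(d^2\bar\mu^d)$. We have $w_1\le T$, and Lemma 2 gives $w_2\le T/(\mu^2d)$. Thus $p_2(d)=O(d\bar\mu^d\ln d)$, and the claim follows. ∎

### D. Proof of Lemma 3

Replay an arbitrary $\pi\in\Pi_\infty$ with the guard (10), evaluated in the real system. In this proof, $Q_i$, $w_n$, $\nu$, and $N$ refer to that system. By Lemmas 1 and 2, $\pi'\in\Pi_K$ and $w_n\theta_n\le w_{n-1}$ for $2\le n\le K$.

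Given the history at $S'_{i-1}$ with $Q_i=n$, the mean of $r^{G_i}$ is at most $r^\beta+1+(r-1)\theta_n$ for $1\le n<K$. For $n=K$ it is at most $r^\beta+R=r^\beta+\theta_K$. Therefore
$$\mathbb E\sum_{i\le\nu}r^{G_i}\le\big(r^\beta+1+(r-1)\theta_1\big)N+r\sum_{n=2}^Kw_n\theta_n\le C^+N.$$

Real cycle $i$ lasts at least $\beta+X_i$ slots. The partial sums of these variables overshoot $T$ by at most $\beta+1/\gamma$ in expectation, by memorylessness. Wald's identity thus gives $N/\gamma\le T/(1+\gamma\beta)+1/\gamma$.

Fix $h\ge0$, and consider the real slots $(i,u)$ up to time $T$ at which (5) exceeds $h$. Those with $B_i-u>h$ satisfy $u\in(s_{i-1},s_i]$ and $V(u)>h$. They therefore correspond to distinct virtual slots $u\le T$ with $V(u)>h$.

By (5), cycle $i$ contains at most $(G_i+X_i-h-1)^+$ of the others. Since $X_i$ is independent of $G_i$ and $\{i\le\nu\}$, the conditional mean of this number is at most
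$$\sum_{j\ge1}\bar\gamma^{\,h+j-G_i}=\bar\gamma^{\,h+1}r^{G_i}/\gamma.$$

Under any policy, each slot brings a sample with conditional probability at most $\gamma$. Hence $\Pr(V(t)>h)\ge\bar\gamma^{\,h+1}=\Pr(X-1>h)$. Combining these estimates,
$$\sum_{t\le T}\Pr(V'(t)>h)\le\Big(1+\frac{C^+}{1+\gamma\beta}\Big)\sum_{t\le T}\Pr(V(t)>h)+\frac{C^+}{\gamma}\Pr(X-1>h).$$
This also holds trivially for $h<0$.

Apply (2) and sum against the increments of $f$. The last term contributes at most $(C^+/\gamma)\,\mathbb E[f(X+Y-1)]$, independently of $T$. This quantity is finite whenever $\Delta_f(\pi)$ is, because $\Pr(\delta^t>d)\ge\Pr(X+Y-1>d)$ for $t>d$. Dividing by $T$ and letting $T\to\infty$ proves the lemma. ∎

### E. Proof of Lemma 4

We compare $p_\infty(d)$ and $p_K(d)$ with $e_d=R\bar\gamma^{\,d+1}$ as $d\to\infty$.

*1) Unlimited requests:* Fix $m$ and use $A_i=\max\{S_{i-1},D_{i-m}\}$. The number of updates at the sampler is a birth-death chain on $\{0,\dots,m\}$. Its interior up and down probabilities are $\gamma\bar\mu<\mu\bar\gamma$. Its stationary mass $\omega_m$ at $m$ therefore tends to $0$ as $m\to\infty$.

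Measured from time $t-1$, the time to the next sample is distributed as $X$ if the chain is below $m$, and as $Y+X$ otherwise. The work at the sampler is stochastically at most $m$ service times. For an independent integer $W\ge0$, we have $\Pr(X+W>d+1)\le\bar\gamma^{\,d+1}\mathbb E[r^W]$. Hence
$$p_\infty(d)\le\bar\gamma^{\,d+1}(R+\omega_mR^2)+\Pr(Y_1+\dots+Y_{m+1}>d+1).$$
The last term is $O(d^m\bar\mu^d)=o(e_d)$. Letting $d\to\infty$ and then $m\to\infty$ gives
$$\limsup_{d\to\infty}p_\infty(d)/e_d\le1.\tag{17}$$

*2) A limit of $K$ requests forces waiting:* Fix $\zeta\in(0,1)$ and put $\Lambda=(1-\zeta)\Gamma(C^-)$. Choose an integer $z_0\ge\max_n\theta_n$ with $(r-1)r^{z_0}>\Lambda$. For $\pi\in\Pi_K$ and a horizon $T$, define
$$\tilde Z_i=\min\{Z_i,z_0\},\qquad C_T=\frac1N\,\mathbb E\sum_{i\le\nu}r^{\tilde Z_i},\qquad W_n=\frac1N\,\mathbb E[\#\{i\le\nu:Q_i\ge n\}].$$
Then $W_1=1-1/N$ and $W_{K+1}=0$. Whenever $Q_i\ge1$,
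$$r^{\tilde Z_i}\ge r^{\min\{\theta_n,H_i\}}-r^{\theta_n}1_{\{Z_i<H_i\}}.$$

The event $\{Z_i<H_i\}$ is known at time $A_i$. Given that it occurs, memorylessness shows that with probability $P_B$ the cycle has no delivery, in which case $Q_{i+1}=Q_i+1$. Summing over the cycles $i\le\nu$ with $Q_i\ge n$ yields
$$C_T\ge W_n\psi(\theta_n)-\frac{r^{\theta_n}}{P_B}\Big(W_{n+1}+\frac1N\Big),\qquad1\le n\le K.$$
Take the least $n$ with $r^{\theta_n}W_{n+1}\le P_B$. Either $n=1$, or $W_n>P_Br^{-\theta_{n-1}}$. In both cases $C_T\ge C^-$, provided $N\ge N_0$ for a constant $N_0$ independent of $\pi$ and $T$.

*3) Waiting produces late slots:* For fixed $z$, monotone convergence gives $\Pr(X+Y>d-z)/\bar\gamma^{\,d}\to Rr^z$. By (13) and the formula for $\varphi_d(0)$, the function $\hat\varphi_d=\gamma\varphi_d/e_d$ converges pointwise to $r^z$.

For all large $d$, we thus have $\hat\varphi_d(z)\ge(1-\zeta)r^z$ for $z\le z_0$. By convexity and the choice of $z_0$, the function $\hat\varphi_d(z)-\Lambda\gamma z$ is also nondecreasing for $z\ge z_0$. Truncation at $z_0$ and Jensen's inequality give
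$$\begin{aligned}\mathbb E\sum_{i\le\nu}\big[\hat\varphi_d(Z_i)-\Lambda(1+\gamma Z_i)\big]&\ge\mathbb E\sum_{i\le\nu}\big[(1-\zeta)r^{\tilde Z_i}-\Lambda(1+\gamma\tilde Z_i)\big]\\&\ge N\Big[(1-\zeta)C_T-\Lambda\Big(1+\frac{\gamma\ln C_T}{\ln r}\Big)\Big].\end{aligned}$$

Since $\gamma\le\ln r$, the function $\Gamma$ is nondecreasing on $[1,\infty)$. The last expression is therefore nonnegative when $N\ge N_0$. Otherwise it is at least $-N_0\Lambda(1+\gamma z_0)$.

By (12), $\mathbb E\sum_{i\le\nu}\varphi_d(Z_i)$ is thus at least $\Lambda e_dT$ minus a constant independent of $T$. Hence $p_K(d)\ge\Lambda e_d$ for all large $d$. Comparing with (17) and letting $\zeta\downarrow0$ gives $\rho_K\ge\Gamma(C^-)$. ∎
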